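# Representation Learning for RL without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-efficient algorithms for reinforcement learning (RL) with unknown features restart the environment between trials. We show that restarts are unnecessary. Our learner follows one trajectory, and we assume no mixing, reachability or exploratory policy.

In the model-based setting, we give an algorithm for average-reward MDPs of rank $d$ that uses only maximum likelihood and planning in the fitted model. Its regret is $\widetilde O(S\sqrt{dAT\log|\mathcal M|})$, where $A$ is the number of actions, $S$ bounds the bias span and $\mathcal M$ is the model class. The dependence on $d$, $A$ and $T$ is optimal up to logarithms.

In the model-free setting, we give a polynomial-time reduction to i.i.d. agnostic supervised learning on pairs of inputs, for any class that represents the reward and the Bellman backups. It yields reset-free algorithms that are oracle-efficient for low-rank and block MDPs, and polynomial-time for sparse linear and kernel MDPs. The main step shows that a small subsample of the replay buffer is close in total variation to independent rollouts from a reset distribution.

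## 1 Introduction

A deployed agent can rarely put its environment back in its initial state. The classical theory of exploration allows for this: E³ (Kearns and Singh, 2002) and UCRL2 (Jaksch et al., 2010) learn a tabular MDP from a single trajectory. The computational theory of representation learning does not. Its algorithms for block, low-rank and sparse linear MDPs are episodic (Misra et al., 2020; Agarwal et al., 2020; Mhammedi et al., 2023; Golowich et al., 2024). Even Rep-UCB (Uehara et al., 2021), which learns a stationary discounted policy, resets for each training tuple.

Resets do three jobs in these algorithms. They supply independent examples, they allow an old policy to be rerun, and they fix an initial distribution at which optimism or coverage can be proved. On one trajectory all three are lost. Known reset-free methods compensate by assuming known features or by optimizing over a version space. This leaves the following question.

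> *Can an agent learn a representation and explore with it on a single trajectory, using only supervised learning oracles?*

We answer yes. Table 1 compares our results with earlier ones.

| Method | Setting | Resets | Guarantee | Computation |
|---|---|---|---|---|
| Uehara et al. (2021) | Low rank, model class | Yes | Polynomial | MLE, planning |
| Mhammedi et al. (2023) | Low rank, feature class | Yes | Polynomial | Min-max oracle |
| Golowich et al. (2024) | Sparse linear | Yes | Polynomial | Polynomial time |
| Rohatgi and Foster (2025) | Block MDP | Yes | Polynomial | Regression |
| Hong et al. (2025) | Known linear features | No | $\sqrt T$ | Value iteration |
| He et al. (2024) | Eluder-type condition | No | $\sqrt T$ | Version space |
| **Ratio-UCB** | Low rank, model class | **No** | $S\sqrt{dAT\log\lvert\mathcal M\rvert}$ | MLE, planning |
| **Replay-UCB** | Learnable class of backups | **No** | Polynomial | i.i.d. learning |

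*Table 1: Exploration with function approximation. Logarithms in $T$ are omitted.*

**Our contributions.**

1. Ratio-UCB attains $\sqrt T$ regret on a single trajectory of a low-rank MDP with unknown features (Theorem 1). To our knowledge, no oracle-efficient algorithm was known to attain even sublinear regret here.
2. Replay-UCB needs neither a model class nor a planning oracle, and its discounted guarantee holds even when the MDP is not communicating (Theorem 2). It removes resets from the low-rank, block and sparse linear settings, and needs no information-gain bound for kernel MDPs (Corollary 3). This result is qualitative: the degree of its polynomial is in the hundreds or more.

## 2 Related Work

**Without resets.** Wei et al. (2021) and Hong et al. (2025) treat average-reward linear MDPs with known features. Vakili and Olkhovskaya (2024) treat kernels, with bounds that depend on the information gain. He et al. (2024) allow general function classes through optimistic optimization over a confidence set. Levine et al. (2025) learn a representation from one trajectory when the latent dynamics are deterministic and the exogenous noise mixes quickly. We use span-constrained planning (Bartlett and Tewari, 2009; Fruit et al., 2018) and the approximation of average reward by discounting (Wei et al., 2020).

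**With resets.** Uehara et al. (2021) prove optimism on average by charging the error at a state to the transition that precedes it, using consecutive uniform actions. Lemmas 4 and 9 adapt this one-step-back technique. Misra et al. (2020) explore by contrasting real and fake transitions. Rohatgi and Foster (2025) identify regression on pairs as the minimal oracle for episodic reward-free learning in block MDPs. Hu et al. (2026) obtain $T^{3/4}$ episodic regret in linear MDPs with few estimation and planning calls.

Our model-based bonus is related to clipped density ratios (Amortila et al., 2024) and counterfactual counts (Xu and Zeevi, 2020). Lemma 6 is the coverability potential of Xie et al. (2023). Truncated occupancies appear in Huang et al. (2023) and Golowich et al. (2024). Our closure assumption is that of Wang et al. (2020), who also require bounded eluder dimension.

**Supervised learning.** Block et al. (2024) analyze empirical risk minimization on dependent data with bounded densities. Our replay lemma applies to arbitrary learning algorithms. Its proof is a max-information argument in the style of Dwork et al. (2015). The boosting procedure in Lemma 14 follows Hébert-Johnson et al. (2018).

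## 3 Preliminaries

The state space $\mathcal X$ is standard Borel, there are $A$ actions, and $\mathcal Z$ is the set of pairs $z=(x,a)$. The first state $x_1$ is arbitrary. At time $t$ the learner chooses $a_t$, receives $r_t\sim\mathrm{Bernoulli}(r(z_t))$, and independently moves to $x_{t+1}\sim P(\cdot|z_t)$. It has no other access to the MDP.

A *test* is a measurable function with values in $[0,1]$. We write $Pg(z)=\int g\,dP(\cdot|z)$. For measures, $\mu(g)$ is the integral, $|\mu|$ is the total mass, and $\wedge$, $\vee$, $(\cdot)_+$ act pointwise on densities. We always take jointly measurable versions of densities. The MDP has *rank $d$* if the measures $P(\cdot|z)$ span a space of dimension at most $d$.

**Average reward.** The following assumption is standard. Every finite weakly communicating MDP satisfies it for some $S$.

**Assumption 1.** For a known $S\ge1$, there are $\rho^\star\in[0,1]$ and $v^\star:\mathcal X\to[0,S]$ with $\rho^\star+v^\star(x)=\max_a\,(r+Pv^\star)(x,a)$ for all $x$.

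The regret is $\mathrm{Reg}(T)=T\rho^\star-\mathbb E\sum_{t\le T}r(z_t)$.

**Discounted reward.** Fix $\gamma\in[0,1)$ and let $H=1/(1-\gamma)$. Let $V^\star,Q^\star$ be the optimal discounted values and $\pi^\star$ a deterministic optimal policy. Following Liu and Su (2020), define
$$\mathrm{Reg}_\gamma(T)=\mathbb E\sum_{t\le T}\big[(1-\gamma)V^\star(x_t)-r(z_t)\big].$$
By telescoping, this is within $H$ of $\mathbb E\sum_t[V^\star(x_t)-Q^\star(z_t)]$. Small regret therefore means that almost all actions taken are almost optimal.

Under Assumption 1, playing its maximizing action shows that $V^\star\ge H\rho^\star-S$. Hence
$$\mathrm{Reg}(T)\le \mathrm{Reg}_\gamma(T)+TS/H.\tag{1}$$

**Function approximation and computational oracles.** Section 4 uses a model class.

**Assumption 2.** The reward $r$ is known, $P$ has rank $d$, and $P$ belongs to a known finite class $\mathcal M$ of transition densities.

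The *MLE oracle* returns a member of $\mathcal M$ that maximizes the likelihood of a list of transitions.

Section 5 uses a class $\mathcal F=-\mathcal F$ of functions $\mathcal Z\to[-1,1]$. Let $\mathcal G$ be the convex hull of $r$ and of all $Pg$ with $g$ a test. Note that $1\in\mathcal G$.

**Assumption 3.** $\mathcal G\subseteq B\cdot\mathrm{conv}(\mathcal F)$ for a known $B$.

**Definition (Pair learner).** A pair learner receives $m_{\mathcal F}(\xi,\delta)$ i.i.d. examples from an arbitrary law of $(z,z',y)\in\mathcal Z^2\times[-1,1]$. It returns $h:\mathcal Z^2\to[-1,1]$ such that, with probability at least $1-\delta$,
$$\mathbb E[y\,h(z,z')]\ge\sup_{f,f'\in\mathcal F}\mathbb E[y\,f(z)f'(z')]-\xi .$$
We assume $m_{\mathcal F}(\xi,\delta)\le(\kappa/\xi\delta)^{c}$ for a constant $c$ and a complexity parameter $\kappa$.

This is improper agnostic learning of products. Nothing is required of the learner on dependent data.

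## 4 Learning without Resets in the Model-Based Setting

### 4.1 Algorithm

Algorithm 1 works in blocks of $n$ steps. It fits a model and computes how often, according to that model, each pair $z'$ should have been visited so far. A transition receives a bonus when its probability is large compared with this count.

> **Algorithm 1: Ratio-UCB.** Choose $a_1$ arbitrarily. For $k=1,2,\dots$, let $t_k=(k-1)n$ and do the following once $z_{t_k+1}$ is known.
>
> 1. Let $\hat P$ be the MLE on $\{(z_s,x_{s+1})\}_{s\le t_k}$.
> 2. For $z'=(x',a')$, set
> $$\hat N(z')=\sum_{s\le t_k}\hat P(x'|z_s)\mathbf 1\{\pi_s(x')=a'\},\qquad b(z,z')=\frac{n\hat P(x'|z)}{n\hat P(x'|z)+\hat N(z')},$$
> with $0/0=0$.
> 3. Find $\rho\in[0,1]$ and $u:\mathcal Z\to[0,S+1]$, with $\rho$ within $1/T$ of the best possible, such that for all $z$
> $$\rho+u(z)\le \mathcal Tu(z):=r(z)+\mathbb E_{x'\sim\hat P(\cdot|z)}\max_{a'}\big[2S\,b(z,z')+u(z')\big].$$
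> 4. For $t=t_k+1,\dots,t_k+n$, let $\pi_t(x')=\arg\max_{a'}[2S\,b(z_t,z')+u(z')]$ and play $a_{t+1}=\pi_t(x_{t+1})$.

Step 3 is span-constrained planning in one known model, with a reward on transitions. We count it as one planning call. Lemma 15 reduces it to polynomially many sweeps of value iteration.

### 4.2 Analysis

**Theorem 1 (Regret of Ratio-UCB).** Suppose Assumptions 1 and 2 hold and $T\ge2$. Let $\beta=8\ln(2T|\mathcal M|)+4$ and $n=\lceil\sqrt{\beta T/(dA\ln(1+T))}\rceil$. Then Algorithm 1 makes $O(\sqrt{dAT})$ MLE and planning calls, and
$$\mathrm{Reg}(T)=O\Big(S\sqrt{dAT\,\ln T\,\ln(T|\mathcal M|)}\Big).$$

Jaksch et al. (2010, Theorem 5) prove a lower bound of $\Omega(\sqrt{SdAT})$ for MDPs with $d$ states and diameter $S$, when $d,A\ge10$, $S\ge20\log_Ad$ and $T\ge SdA$. Their hard family has at most $dA$ members, each of rank at most $d$ and bias span at most $S$. So the dependence on $d$, $A$ and $T$ is optimal up to logarithms. We do not close the gap in $S$.

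**Highlight of the analysis.** *First*, maximum likelihood does not control the error at an individual pair. However, for every $z$, the average error one step after $z$ is at most twice the average bonus plus $O(\beta/n)$. This holds at every $z$, so optimism needs no initial distribution.

*Second*, the bonus changes with the fitted model. Its expectation is stable under Hellinger perturbations of both $\hat P$ and $\hat N$. We can therefore replace them by their true counterparts, for which a potential argument applies. The proof is in Appendix A.

## 5 Learning without Resets in the Model-Free Setting

### 5.1 Algorithm

The bonus in Algorithm 1 has the form of a Bayes classifier that separates real transitions from independent pairs. We now train such a classifier directly, without assuming that the Bayes classifier is learnable.

The algorithm uses a subroutine $\mathsf{Fit}$, which Lemma 14 builds from the pair learner. Given $m_{\rm fit}(\eta,\delta)$ i.i.d. examples $(z,z',y)$ with $y\in[0,1]$, it returns a test $p$ on $\mathcal Z^2$. With probability at least $1-\delta$,
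$$\big|\mathbb E[(y-p)f(z)u(z')]\big|\le\eta\quad\forall f,u\in\mathcal G,\qquad \mathbb E[(p-y)p]\le\eta .\tag{2}$$

At every step the learner tosses a coin $c_t\sim\mathrm{Bernoulli}(\alpha)$ and acts uniformly at random if $c_t=1$. After $n'$ steps, its buffer contains *windows* $w_1,\dots,w_{n'}$:

- If $t\le n'-3$ and $c_{t+1}=c_{t+2}=c_{t+3}=1$, then $w_t=(z_{t+1},r_{t+1},z_{t+2},z_{t+3})$. We call this a *probe* and write its entries as $(z^0,r^0,z^1,z^2)$.
- For other $t\le n'-3$, the window is just the state $x^0=x_{t+1}$.
- The last three windows are a dummy symbol.

Let $D=H(1+HA^2)$. The remaining parameters are set in Appendix B.

> **Algorithm 2: Replay-UCB.** For blocks $k=1,\dots,K$:
>
> 1. **Replay.** Set $Q=0$. If $k\ge2$, draw $m$ windows uniformly with replacement from the buffer. If $k=1$, or fewer than $(I+2)m_{\rm fit}$ draws are probes, go to step 4. Below, each drawn probe is used once, in order.
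> 2. **Bonus.** Form $m_{\rm fit}$ examples, each from two probes, the second marked by a bar. An example is $(z^0,z^1,1)$ with probability $1/(L+1)$ and $(z^0,\bar z^1,0)$ otherwise. Let $b$ be the output of $\mathsf{Fit}$.
> 3. **Fitted iteration.** Set $V_0=0$. For $i=1,\dots,I$, run $\mathsf{Fit}$ on $m_{\rm fit}$ examples $(z^0,z^0,y)$ with
> $$y=\big(r^0+HA^2\,b(z^1,z^2)+\gamma V_{i-1}(x^1)\big)/D .$$
> Given the output $p$, set $\hat Q_i(z)=Dp(z,z)$, then $Q\leftarrow\max(Q,\hat Q_i)$ and $V_i=\max_aQ(\cdot,a)$.
> 4. **Act.** For $n$ steps, act uniformly if $c_t=1$ and greedily for $Q$ otherwise.

### 5.2 Analysis

**Theorem 2 (Reduction to supervised learning).** Suppose Assumption 3 holds, a pair learner is given, and $\epsilon\in(0,1)$. There are parameters with $T_0=Kn=\mathrm{poly}(\kappa,B,A,H,1/\epsilon)$ such that running Algorithm 2 repeatedly along one trajectory gives, for every $T$,
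$$\mathrm{Reg}_\gamma(T)\le\epsilon T+T_0 .$$
If Assumption 1 also holds, taking $H=S/\epsilon$ gives $\mathrm{Reg}(T)\le2\epsilon T+T_0$. Each step uses polynomial time and polynomially many calls to the learner and its outputs.

**Corollary 3.** The conclusion of Theorem 2 holds in the following cases, with $T_0$ polynomial in $A$, $H$, $1/\epsilon$ and the listed parameters.

- **(a) Low-rank MDPs** ($d$, $\log|\Phi|$). The features in a finite class $\Phi$ take values in the unit ball of $\mathbb R^d$. The reward and all $Pg$ are linear in an unknown $\phi^\star\in\Phi$, with coefficients of norm at most $\sqrt d$. The only oracle is empirical risk minimization over pairs of feature coordinates.
- **(b) Sparse linear MDPs** ($B$, $\log d$). The reward and all $Pg$ are linear in a known $\phi:\mathcal Z\to[-1,1]^d$, with coefficients of $\ell_1$ norm at most $B$. No oracle is needed, and the time is also polynomial in $d$.
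- **(c) Kernel MDPs** ($B$). The reward and all $Pg$ have norm at most $B$ in the RKHS of a kernel bounded by $1$. Only kernel evaluations are needed.
- **(d) Block MDPs** (number of latent states, complexity of regression). The reward depends on the latent state and the action. It suffices to have polynomial-sample *realizable* regression onto functions of one or two decoded states, as in Rohatgi and Foster (2025).

Part (c) is consistent with the exponential RKHS lower bound of Du et al. (2021, Appendix G). Their binary tree does not have small norm for the backups of *all* tests.

**Highlight of the analysis.** *First*, replay simulates resets. Learnability forces the next-state laws to be nearly dominated by one finite measure. A few sampled windows then carry little information about the rest of the trajectory. As a result, they look like independent rollouts from a random distribution $\sigma$ (Lemma 10).

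*Second*, shifting the buffer by one step barely changes it. So $\sigma$ approximately dominates its own image under two uniform actions. This property replaces the layer-by-layer construction of a policy cover.

*Third*, suppose the optimal policy enters a set $U$ that is rare under $\sigma$. The one-step and two-step backups of $\mathbf 1_U$ both lie in $\mathcal G$. Testing (2) on their product shows that the policy must collect bonus on its way to $U$ (Lemma 9). Yet the bonus is small on the buffer (Lemma 8). The proof is in Appendix B.

## 6 Conclusion

Oracle-efficient representation learning is possible on a single trajectory. With a model class, maximum likelihood and planning give regret that is optimal in $d$, $A$ and $T$ up to logarithms. Without one, an i.i.d. learner on pairs suffices for polynomial guarantees. The optimal dependence on the span and a model-free reduction with a practical rate remain open.

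## References

- Agarwal, Kakade, Krishnamurthy, Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. arXiv:2006.10814.
- Amortila, Foster, Jiang, Sekhari, Xie (2024). Harnessing density ratios for online reinforcement learning. ICLR.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- Bartlett, Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI.
- Block, Rakhlin, Shetty (2024). On the performance of empirical risk minimization with smoothed data. COLT.
- Du, Kakade, Lee, Lovett, Mahajan, Sun, Wang (2021). Bilinear classes. arXiv:2103.10897.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Generalization in adaptive data analysis and holdout reuse. NeurIPS.
- Fruit, Pirotta, Lazaric, Ortner (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML.
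- Golowich, Moitra, Rohatgi (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.
- He, Zhong, Yang (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. ICLR.
- Hébert-Johnson, Kim, Reingold, Rothblum (2018). Multicalibration. ICML.
- Hong, Chae, Zhang, Lee, Tewari (2025). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. AISTATS.
- Hu, Qian, Simchi-Levi (2026). Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393.
- Huang, Chen, Jiang (2023). Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252.
- Jaksch, Ortner, Auer (2010). Near-optimal regret bounds for reinforcement learning. JMLR.
- Kearns, Singh (2002). Near-optimal reinforcement learning in polynomial time. Machine Learning.
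- Levine, Stone, Zhang (2025). Learning a fast mixing exogenous block MDP using a single trajectory. ICLR.
- Liu, Su (2020). Regret bounds for discounted MDPs.
- Mhammedi, Block, Foster, Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.
- Misra, Henaff, Krishnamurthy, Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML.
- Rohatgi, Foster (2025). Necessary and sufficient oracles. arXiv:2502.08632.
- Uehara, Zhang, Sun (2021). Representation learning for online and offline RL in low-rank MDPs. arXiv:2110.04652.
- Vakili, Olkhovskaya (2024). Kernel-based function approximation for average reward reinforcement learning. NeurIPS.
- Wang, Salakhutdinov, Yang (2020). Reinforcement learning with general value function approximation. arXiv:2005.10804.
- Wei, Jafarnia-Jahromi, Luo, Sharma, Jain (2020). Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. ICML.
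- Wei, Jafarnia-Jahromi, Luo, Jain (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- Xu, Zeevi (2020). Upper counterfactual confidence bounds.

## Appendix A. Proof of the guarantee for Ratio-UCB

**Notation.** Fix block $k$. Integrals over $\mathcal Z$ include a sum over actions. Define
$$q_t(z')=P(x'|z_t)\mathbf 1\{\pi_t(x')=a'\},\qquad N=\sum_{s\le t_k}q_s,\qquad f(z)^2=\int\Big(\sqrt{\hat P(\cdot|z)}-\sqrt{P(\cdot|z)}\Big)^2 .$$
Thus $q_t$ is the conditional law of $z_{t+1}$. Define $\hat q_t$ in the same way from $\hat P$. Let
$$\Psi(p,N)=\frac{np^2}{np+N},\qquad \Gamma_t=\int\Psi(q_t,N).$$
We have $f^2\le2$. The total variation distance $e(z)$ between $\hat P(\cdot|z)$ and $P(\cdot|z)$ is at most $\min(1,f(z))$.

Let $\mathcal E_k$ be the event that $\sum_{s\le t_k}f(z_s)^2\le\beta$ and $N(f^2)\le\beta$. It is determined at the start of the block and has probability at least $1-1/T$ by Lemma 12. On $\mathcal E_k$,
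$$\int\big(\sqrt{\hat N}-\sqrt N\big)^2\le\beta,\qquad \hat N(f^2)\le6\beta .\tag{3}$$
The first bound is the triangle inequality for the vectors $(\sqrt{\hat q_s})_s$ and $(\sqrt{q_s})_s$. The second follows from $\hat N\le2N+2(\sqrt{\hat N}-\sqrt N)^2$.

**Lemma 4 (Almost optimism).** On $\mathcal E_k$, the planner returns $\rho\ge\rho^\star-2S\beta/n-1/T$.

*Proof.* Let $u^\circ=r+\hat Pv^\star$, which takes values in $[0,S+1]$. By Assumption 1,
$$\rho^\star+v^\star(x')\le\max_{a'}[u^\circ(z')+Se(z')].$$
Multiply by $\hat P(x'|z)$, apply Lemma 5(i) with $p=\hat P(x'|z)$ and count $\hat N(z')$, and integrate over $x'$. This gives
$$\rho^\star+\hat Pv^\star(z)\le\mathbb E_{x'\sim\hat P(\cdot|z)}\max_{a'}\big[u^\circ(z')+2Sb(z,z')\big]+\frac{S\hat N(f^2)}{3n}.$$
Add $r(z)$ and use (3) to get $\rho^\star-2S\beta/n+u^\circ\le\mathcal Tu^\circ$. So $\rho^\star-2S\beta/n$ is either negative or feasible in step 3. ∎

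**Proof of Theorem 1.** Work on $\mathcal E_k$ and let $t$ be in block $k$. Steps 3 and 4 give
$$\rho-r(z_t)\le\hat q_t(u)-u(z_t)+2S\int\Psi(\hat q_t,\hat N).$$
We have $\hat q_t(u)\le q_t(u)+2Sf(z_t)$. By Lemma 5(ii) and (3),
$$\int\Psi(\hat q_t,\hat N)\le2\Gamma_t+3f(z_t)^2+3\beta/n.$$
Combining these with Lemma 4 and $f^2\le\sqrt2f$,
$$\rho^\star-r(z_t)\le\frac{8S\beta}n+\frac1T+\big[q_t(u)-u(z_t)\big]+4S\Gamma_t+11Sf(z_t).$$

Sum over the block and take the expectation conditional on its start. The bracketed terms telescope to at most $S+1$. The expected sum of $f(z_t)$ is at most $\sqrt2+\mathbb E\sum_tq_t(f)$. Lemma 5(i) with $e=f/\sqrt2$ gives $q_t(f)\le2\Gamma_t+\beta/n$. Hence the block contributes at most
$$18S+\mathbb E\sum_t\big(19S\beta/n+1/T+26S\Gamma_t\big).$$

Blocks in which $\mathcal E_k$ fails contribute at most $1$ in total expectation. By Lemma 6,
$$\mathrm{Reg}(T)\le 2+18S\lceil T/n\rceil+19S\beta T/n+52Sn\,dA\ln(1+T).$$
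If $dA\ln(1+T)>\beta T$, the claimed bound is trivial. Otherwise substitute $n$. The number of blocks is $O(\sqrt{dAT})$ because $\beta\ge\ln(1+T)$. ∎

**Lemma 5 (Properties of the bonus).** For $p,\hat p,N,\hat N\ge0$ and $e\in[0,1]$:

(i) $pe\le\frac43\Psi(p,N)+\dfrac{Ne^2}{3n}$.

(ii) $\Psi(\hat p,\hat N)\le2\Psi(p,N)+3(\sqrt{\hat p}-\sqrt p)^2+\frac3n(\sqrt{\hat N}-\sqrt N)^2$.

*Proof.* (i) Assume $p>0$ and put $b=np/(np+N)$. Then
$$e\le b+\frac{e^2}{4b}\le b+\frac e4+\frac{Ne^2}{4np}.$$
Rearrange and multiply by $p$.

(ii) With $v=\sqrt p$ and $w=\sqrt{N/n}$, we have $\sqrt\Psi=v^2/\sqrt{v^2+w^2}$. Its squared gradient norm is $4c-3c^2\le4/3$, where $c=v^2/(v^2+w^2)$. So $\sqrt\Psi$ is $\sqrt{4/3}$-Lipschitz in $(v,w)$. Now use $(x+y)^2\le2x^2+2y^2$. ∎

**Lemma 6 (Potential).** On every trajectory, $\sum_{t\le T}\Gamma_t\le2n\,dA\ln(1+T)$.

*Proof.* By Lemma 13(i), there is a $\nu$ with $|\nu|\le d$ and $q_t(x,a)\le\nu(x)$. Let $N^{(t)}=\sum_{s\le t}q_s$. Within a block, $N^{(t)}\le N+n\nu$. Therefore
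$$\Psi(q_t,N)\le\frac{n\nu\,q_t}{n\nu+N}\le\frac{2n\nu\,q_t}{n\nu+N^{(t)}} .$$
Pointwise, $\sum_tq_t/(n\nu+N^{(t)})\le\ln(1+T)$. Integrate over $\mathcal Z$. ∎

## Appendix B. Proof of the guarantee for Replay-UCB

**Notation.** For $\tau\in(0,1)$, let $\omega(\tau)$ be a positive integer $k$ such that, for all $z_1,\dots,z_k$ and independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_{g\text{ test}}\Big|\sum_{i\le k}\varepsilon_iPg(z_i)\Big|\le\tau k/2 .\tag{4}$$
Lemma 14 gives such an $\omega$ of polynomial size, and Lemma 13 shows that $\omega(\tau)\ge1/\tau$. The proof uses the pair learner only through (2) and (4).

Set the parameters in the following order:
$$\alpha=\frac{\epsilon}{17D},\quad\Lambda=\alpha^{-3},\quad K=\omega(\alpha),\quad\zeta=\frac\alpha K,\quad\lambda=\frac{\zeta}{5A\Lambda},\quad L=\omega(\lambda),\quad W=\frac{8L\Lambda^2}{\zeta^2},$$
$$I=\Big\lceil H\ln\frac1\zeta\Big\rceil,\quad\eta=\frac{\zeta^2}{8W^2I^2A^2},\quad\delta=\frac\zeta{I+2},\quad m=\Big\lceil\frac{\Lambda(I+2)m_{\rm fit}(\eta,\delta)}\delta\Big\rceil,$$
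$$\tau=\frac{\zeta}{5m+22W+1},\quad s=\omega(\tau)+3m,\quad n=\Big\lceil\frac{9s}{\tau^2}\ln\frac{8A\,\omega(\tau/s)}{\tau}\Big\rceil .$$
All of them, and their reciprocals, are polynomially bounded. Note that $2L\eta\le1/W\le\lambda$.

A *rollout from $\sigma$* draws $x^0\sim\sigma$ and takes three uniform actions, producing $(z^0,r^0,z^1,z^2)$. We use the following notation for it.

- $\sigma_j$ is the law of $x^j$.
- $\mathsf J$ is the law of $(z^0,z^1)$, and $\mathsf M$ is the product of its marginals.
- $\mathrm{Roll}(\sigma)$ is the law of a window that shows the whole rollout with probability $1/\Lambda$, and only $x^0$ otherwise.

When a measure on $\mathcal X$ integrates a function on $\mathcal Z$, the action is uniform. Call $\sigma$ *stable* if
$$\sigma_j(g)\le\Lambda\big(\sigma(g)+1/W\big)\qquad\text{for } j=1,2\text{ and all tests } g .$$

Within a block, let $V=\max_aQ$ and let $\pi$ be the greedy policy. Define
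$$R(x)=\mathbb E[b(z^0,z^1)\mid x^0=x],\qquad \Delta(x)=\big(V(x)-(r+\gamma PV)(x,\pi(x))\big)_+ .$$
Put $\Xi=(V^\star-V)_++\Delta$, so that $0\le\Xi\le2D$.

**Lemma 7 (Almost optimism and small residual).** Let $\sigma$ be stable. Suppose all $I+1$ outputs of $\mathsf{Fit}$ satisfy (2) for the laws induced by rollouts from $\sigma$. Then $\sigma(\Xi)\le4D\zeta$.

*Proof.* Write $\mathcal BV'=r+HA^2PR+\gamma PV'$. In the $i$-th regression, the conditional mean of $y$ is $f_i=\mathcal BV_{i-1}/D$. It is a convex combination of $r$ and the backup of a test, so $f_i\in\mathcal G$. By (2) with $u=1$,
$$\mathbb E(p-f_i)^2=\mathbb E[(p-y)(p-f_i)]\le2\eta.$$
Hence the errors $E_i(x)=\sum_a|\hat Q_i-\mathcal BV_{i-1}|(x,a)$ satisfy
$$\sum_{i\le I}\sigma(E_i)\le IAD\sqrt{2\eta}=\frac{D\zeta}{2W}.\tag{5}$$

*Residual.* Since $V_{i-1}\le V$, we have $Q\le\mathcal BV+\sum_iE_i$. Thus $\Delta(x)\le HA^2\sum_aPR(x,a)+\sum_iE_i(x)$. Stability and Lemma 8 give $\sigma_1(R)\le5\Lambda\lambda=\zeta/A$. Therefore
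$$\sigma(\Delta)\le HA^3\sigma_1(R)+D\zeta/2\le\tfrac32D\zeta .$$

*Optimism.* Let $\mu_0$ be the restriction of $\sigma$ to $\{V^\star>V\}$. Define
$$\bar\mu_j=\mu_j\wedge W\sigma,\qquad\mu_{j+1}=\int P(\cdot|x,\pi^\star(x))\,\bar\mu_j(dx),\qquad\ell_j=|\mu_j|-|\bar\mu_j| .$$
These measures follow the optimal policy, discarding at step $j$ the mass $\ell_j$ that $W\sigma$ does not cover.

Write $r^\star(x)=r(x,\pi^\star(x))$. We have $0\le V^\star\le H$ and $V_i(x)\ge\hat Q_i(x,\pi^\star(x))\ge0$. So for $j<I$,
$$\mu_j(V^\star)\le\bar\mu_j(r^\star)+\gamma\mu_{j+1}(V^\star)+H\ell_j,$$
$$\mu_j(V_{I-j})\ge\bar\mu_j(r^\star)+HA^2\mu_{j+1}(R)+\gamma\mu_{j+1}(V_{I-j-1})-W\sigma(E_{I-j}).$$
Subtract, unroll and use (5):
$$\sigma\big((V^\star-V)_+\big)\le\gamma^IH+\frac{D\zeta}2+H\sum_{j<I}\gamma^j\big(\ell_j-A^2\mu_{j+1}(R)\big).$$
The first term is at most $D\zeta$. By Lemma 9 and $\gamma^{j+3}\le\gamma^j$, the last term is at most $H^2A^2\zeta\le D\zeta$. Adding the residual bound proves the lemma. ∎

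**Proof of Theorem 2.** Consider one run of $K$ blocks from an arbitrary state. Let
$$M_k=\frac1n\sum_{t\in\text{block }k}P(\cdot|z_t).$$
Fix $k\ge2$, put $N=\frac1{k-1}\sum_{j<k}M_j$, and take $\sigma$ from Lemma 10.

Suppose first that, given $\sigma$, the replayed windows were i.i.d. from $\mathrm{Roll}(\sigma)$. Successive probes would then be independent rollouts. By Markov's inequality, there would be too few with probability at most $\delta$. Some call to $\mathsf{Fit}$ would fail with probability at most $(I+1)\delta$. These probabilities sum to $\zeta$. Lemma 7 and the three parts of Lemma 10 therefore give, for the actual algorithm,
$$\mathbb E\,N(\Xi)\le4D\zeta+2D(\zeta+\tau+5m\tau+22W\tau)=8D\zeta .\tag{6}$$

For $t$ in block $k$,
$$(1-\gamma)V^\star(x_t)-r(z_t)\le\Xi(x_t)+Dc_t+\gamma\big[PV(z_t)-V(x_t)\big].$$
The functions $V$ and $\Xi$ are fixed at the start of the block. So the last terms telescope in expectation to at most $D$, and $\mathbb E\sum_t\Xi(x_t)\le2D+n\,\mathbb EM_k(\Xi)$. The block's regret is at most $3D+nD\alpha+n\,\mathbb EM_k(\Xi)$.

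Let $\iota_k=|(M_k-\bigvee_{j<k}M_j)_+|$. Then $M_k(\Xi)\le2D\iota_k+KN(\Xi)$. With $\nu$ from Lemma 13(ii) at level $\alpha$,
$$\sum_k\iota_k\le\Big|\bigvee_kM_k\Big|\le|\nu|+K\alpha\le2K\alpha .$$
The first block costs at most $n$. Using (6), $1/K\le\alpha$ and $1/n\le\alpha$,
$$\frac{\mathrm{Reg}_\gamma(T_0)}{T_0}\le\frac1K+\frac{3D}n+D\alpha+4D\alpha+8DK\zeta\le17D\alpha=\epsilon .$$
Sum over complete runs. An incomplete final run costs at most $T_0$. The average-reward bound follows from (1). ∎

We now prove the two facts about the bonus, under the hypotheses of Lemma 7. Multiplying (2) by $L+1\le2L$ gives, for $f,u\in\mathcal G$,
$$\mathsf J\big((1-b)\,f\otimes u\big)\le L\,\mathsf M(f\otimes u)+2L\eta,\qquad L\,\mathsf M(b^2)\le\mathsf J(b)+2L\eta .\tag{7}$$

**Lemma 8 (The bonus is small on the buffer).** $\sigma(R)=\mathsf J(b)\le4\lambda$.

*Proof.* Take $\nu$ from Lemma 13(ii) at level $\lambda$, so that $|\nu|\le\lambda L$. Let $\chi(z,x')\in[0,1]$ be the density of $P(\cdot|z)\wedge\nu$ with respect to $\nu$. Put $\bar\chi(x')=\mathbb E\,\chi(z^0,x')$, so that $\bar\chi\nu\le\sigma_1$.

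In the next display, expectations are over $z^0$ and an independent uniform action at $x'$. Two applications of Cauchy–Schwarz give
$$\mathsf J(b)\le\lambda+\int\mathbb E[\chi b]\,d\nu\le\lambda+\int\sqrt{\bar\chi\,\mathbb E[b^2]}\,d\nu\le\lambda+\sqrt{\lambda L\,\mathsf M(b^2)} .$$
By (7), the last root is at most $(\lambda+\mathsf J(b)+2L\eta)/2$. Hence $\mathsf J(b)\le3\lambda+2L\eta\le4\lambda$. ∎

**Lemma 9 (Step-back inequality).** We have $\ell_j\le A^2\zeta$ for $j\le2$, and $\ell_{j+3}\le A^2(\mu_{j+1}(R)+\zeta)$ for $j\ge0$.

*Proof.* For an index $i$, let $U$ be the set where the density of $\mu_i$ exceeds that of $W\sigma$. Then $\ell_i\le\mu_i(U)$ and $\sigma(U)\le1/W$. By stability, $\sigma_j(U)\le2\Lambda/W\le\zeta$ for $j\le2$. For $i\le2$ we have $\mu_i\le A^i\sigma_i$, which proves the first claim.

Now let $i=j+3$. Define
$$u=P\mathbf 1_U,\qquad f(z)=\mathbb E[u(z^1)\mid z^0=z],\qquad v(z)=\mathbb E\big[(1-b(z^0,z^1))u(z^1)\mid z^0=z\big].$$
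Both $u$ and $f$ are backups of tests, and $0\le v\le f$. Under a rollout from $\sigma$,
$$\mathbb Ef(z^0)=\mathbb Eu(z^1)=\sigma_2(U)\le2\Lambda/W.$$
Replace two actions of $\pi^\star$ by uniform actions and use $u\le b+(1-b)u$:
$$\mu_{j+3}(U)\le A^2\bar\mu_{j+1}(f)\le A^2\big(\mu_{j+1}(R)+\bar\mu_{j+1}(v)\big).$$
Finally, Jensen's inequality, $\bar\mu_{j+1}\le W\sigma$ and (7) give
$$\bar\mu_{j+1}(v)^2\le W\sigma(fv)=W\,\mathsf J\big((1-b)f\otimes u\big)\le\frac{4L\Lambda^2}W+2LW\eta\le\zeta^2 .\qquad∎$$

It remains to justify replay.

**Lemma 10 (Replay simulates resets).** Consider a buffer of length $n'\ge n$, and let $N=\frac1{n'}\sum_{t\le n'}P(\cdot|z_t)$. For the analysis only, draw a list $Z$ of $\omega(\tau)$ pairs uniformly with replacement from $z_1,\dots,z_{n'}$. Let $\sigma$ be the average of $P(\cdot|z)$ over $Z$. Then:

(i) $\mathbb E\sup_{g\text{ test}}|\sigma(g)-N(g)|\le\tau$.

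(ii) The joint law of $Z$ and the $m$ replayed windows is within $5m\tau$ in total variation of the law in which, given $Z$, the windows are i.i.d. from $\mathrm{Roll}(\sigma)$.

(iii) $\sigma$ is stable with probability at least $1-22W\tau$.

*Proof.* Part (i) follows from symmetrization and (4), conditionally on the trajectory.

Let $Y$ consist of $Z$ and some of the replayed windows. Let $G_Y$ be a test on windows that depends measurably on $Y$. The sampled indices are independent of the buffer. Given these indices, $Y$ is determined by at most $s$ time steps. So Lemma 11 and part (i) give
$$\mathbb E\Big|\frac1{n'}\sum_tG_Y(w_t)-\mathrm{Roll}(\sigma)(G_Y)\Big|\le5\tau .\tag{8}$$

For (ii), let $Y$ consist of $Z$ and the first $l-1$ replayed windows, and let $w$ be the $l$-th. Its index is fresh and uniform, so $\mathbb EG_Y(w)=\mathbb E\frac1{n'}\sum_tG_Y(w_t)$. Since (8) holds for every $G$, the law of $(Y,w)$ is within $5\tau$ of the law in which $w\sim\mathrm{Roll}(\sigma)$ given $Y$. Replace the windows one at a time, starting from the last, and add the errors.

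For (iii), fix $j\in\{1,2\}$. Let $g$ be the indicator of the set where the density of $\sigma_j$ exceeds that of $\Lambda\sigma$. It depends only on $Z$, and it maximizes $\sigma_j(g)/\Lambda-\sigma(g)$ over tests. This maximum is nonnegative.

Let $G(w)=g(x^j)$ on probes and $0$ on other windows. Let $G'(w)=g(x^0)$, with value $0$ on the dummy. Shifting time by $j$ shows that $\sum_tG(w_t)\le\sum_tG'(w_t)+2$. Also $\mathrm{Roll}(\sigma)(G)=\sigma_j(g)/\Lambda$ and $\mathrm{Roll}(\sigma)(G')=\sigma(g)$. Applying (8) twice,
$$\mathbb E[\sigma_j(g)/\Lambda-\sigma(g)]\le10\tau+2/n'\le11\tau.$$
Markov's inequality and a union bound over $j$ finish the proof. ∎

**Lemma 11 (A few steps cannot overfit the trajectory).** Let $n'\ge n$ and $o_t=(x_t,c_t,a_t,r_t)$. Fix $\mathcal I\subseteq\{1,\dots,n'\}$ with $|\mathcal I|\le s$, and a jointly measurable family $G_v$ of tests on windows. For $v=(o_t)_{t\in\mathcal I}$,
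$$\mathbb E\Big|\frac1{n'}\sum_tG_v(w_t)-\mathrm{Roll}(N)(G_v)\Big|\le4\tau .$$

*Proof.* Condition on the random seeds used for replay and fitting in earlier blocks. Put
$$X_t(v)=G_v(w_t)-\mathrm{Roll}(P(\cdot|z_t))(G_v).$$
We must bound $\mathbb E|\frac1{n'}\sum_tX_t(v)|$. Call $t$ *free* if $t\le n'-3$ and none of $t+1,t+2,t+3$ lies in $\mathcal I$. At most $3s+3\le\tau n'$ times are not free. Let $\mathrm{Bad}(v)$ be the event $|\sum_{t\text{ free}}X_t(v)|>\tau n'$.

For a fixed $v$, let $\mathbb P^v$ be the law of the process in which $o_t$ is forced to equal $v_t$ for $t\in\mathcal I$, and all other steps are generated as usual. Under $\mathbb P^v$, a free $X_t(v)$ has mean zero given $o_1,\dots,o_t$. It lies in a conditional range of length $1$ and is determined by time $t+3$. Apply Azuma–Hoeffding to each residue class modulo $3$:
$$\mathbb P^v(\mathrm{Bad}(v))\le6e^{-2\tau^2n'/9}.$$

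Take $\nu$ from Lemma 13(ii) at level $\tau/s$, and add a unit mass at $x_1$. Let $\tilde\nu$ be its product with counting measure on $(c,a,r)$, so that $1\le|\tilde\nu|\le8A\,\omega(\tau/s)$.

In the true process, replace the conditional law of $x_t$ by its minimum with $\nu$ at each $t\in\mathcal I$. This removes total probability at most $\tau$. The conditional law of each such $o_t$ is now at most $\tilde\nu$. So the remaining measure on trajectories is at most $\int\mathbb P^v\,\tilde\nu^{\otimes\mathcal I}(dv)$. Hence, by the choice of $n$,
$$\mathbb P\big(\mathrm{Bad}((o_t)_{t\in\mathcal I})\big)\le\tau+6|\tilde\nu|^se^{-2\tau^2n'/9}\le2\tau .$$
The average of the $X_t$ has absolute value at most $1$ on this event and at most $2\tau$ off it. ∎

**Proof of Corollary 3.** For (a), let $\mathcal F$ consist of the signed coordinates of all $\phi\in\Phi$, and take $B=d$. Maximizing the empirical correlation over $\mathcal F\times\mathcal F$ is a pair learner with $m_{\mathcal F}=O(\xi^{-2}\ln(d|\Phi|/\delta))$, by Hoeffding's inequality.

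For (b), use the signed coordinates of $\phi$ and enumerate the $O(d^2)$ pairs.

For (c), let $\mathcal F$ be the unit ball of the RKHS, with feature map $\phi$. Let $\hat\theta$ be the empirical mean of $y\,\phi(z)\otimes\phi(z')$, and let $\theta$ be its expectation. Output $h=\langle\hat\theta/\|\hat\theta\|,\phi(z)\otimes\phi(z')\rangle$, or $0$ if $\hat\theta=0$. This is computable from kernel evaluations. Its correlation is at least $\|\theta\|-2\|\hat\theta-\theta\|$, while every product has correlation at most $\|\theta\|$. Since $\mathbb E\|\hat\theta-\theta\|^2\le1/m_{\mathcal F}$, it suffices to take $m_{\mathcal F}=\lceil4/(\xi^2\delta)\rceil$.

For (d), the rank is at most the number of latent states, so Lemma 14(iii) supplies $\omega$. The distribution $\sigma$ in Lemma 10 is a mixture of emission distributions. So the ratio of $\mathsf J$ to $\mathsf M$ depends only on the two latent states and the first action. In every call to $\mathsf{Fit}$ on rollouts from $\sigma$, the conditional mean of the label therefore depends only on latent states and $a^0$.

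Run the regression oracle separately for each value of the uniform action $a^0$, to mean squared error $\eta^2$. Cauchy–Schwarz then gives (2), and the proof of Theorem 2 applies unchanged. ∎

## Appendix C. Auxiliary lemmas

**Lemma 12 (MLE guarantee).** In Appendix A, $\mathbb P(\mathcal E_k)\ge1-1/T$.

*Proof.* Let $\ell=\ln(2T|\mathcal M|)$. For $P'\in\mathcal M$, define $f'$ as $f$ with $P'$ in place of $\hat P$. Consider
$$\exp\sum_{s\le t}\Big(\tfrac12\ln\frac{P'(x_{s+1}|z_s)}{P(x_{s+1}|z_s)}+\tfrac12f'(z_s)^2\Big),\qquad\exp\sum_{s\le t}\Big(\tfrac14q_s(f'^2)-\tfrac12f'(z_{s+1})^2\Big).$$
The first is a supermartingale because $\int\sqrt{P'P}=1-f'^2/2$. The second is one because $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$.

With probability at least $1-1/T$, both exponents at $t=t_k$ are at most $\ell$ for all $P'$. The log-likelihood ratio of the MLE is nonnegative, so $\sum_{s\le t_k}f(z_s)^2\le2\ell$. Then $N(f^2)\le2(2\ell+2)+4\ell=\beta$. ∎

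**Lemma 13 (Envelopes).**

(i) If $P$ has rank $d$, there is a measure $\nu$ with $|\nu|\le d$ and $P(\cdot|z)\le\nu$ for all $z$.

(ii) Under (4), $\tau\omega(\tau)\ge1$. Moreover, there is a $\nu$ with $|\nu|\le\tau\omega(\tau)$ and $|(P(\cdot|z)-\nu)_+|\le\tau$ for all $z$.

*Proof.* (i) The closure of $\{P(\cdot|z)\}$ in its span is a compact set of probability measures. Choose a basis from it with maximal absolute determinant (Awerbuch and Kleinberg, 2008). By Cramer's rule, every $P(\cdot|z)$ has coefficients in $[-1,1]$ in this basis. Let $\nu$ be the sum of the basis.

(ii) Let $k=\omega(\tau)$, and let $p_1,\dots,p_k$ be densities of any $k$ next-state laws. By Jensen's inequality and (4),
$$1\le\int\max_ip_i\le\mathbb E\int\Big|\sum_i\varepsilon_ip_i\Big|\le\tau k .$$
Start from $\nu=0$. While some $z$ has $|(P(\cdot|z)-\nu)_+|>\tau$, replace $\nu$ by $\nu\vee P(\cdot|z)$. Each update adds mass greater than $\tau$. By the display, there are fewer than $k$ updates and the final mass is at most $\tau k$. ∎

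**Lemma 14 (Consequences of learnability).** Given Assumption 3 and a pair learner:

(i) $\mathsf{Fit}$ can be implemented with $\mathrm{poly}(\kappa,B,1/\eta,1/\delta)$ examples, time and oracle calls.

(ii) Inequality (4) holds with $\omega(\tau)=\lceil m_{\mathcal F}(\xi,\xi)/\xi\rceil$, where $\xi=\tau/(8B^2)$.

Independently of these hypotheses:

(iii) If $P$ has rank $d$, then (4) holds with $\omega(\tau)=\lceil4d/\tau^2\rceil$.

*Proof.* (i) Let $\xi=\eta/(4B^2)$ and start from $p=0$. In each round, run the learner on fresh examples labelled $y-p$ to obtain $h$. For $h'\in\{h,-p\}$, estimate $\mathbb E[(y-p)h']$ to within $\xi$ on further fresh examples. If some estimate is at least $2\xi$, replace $p$ by $p+\xi h'$ clipped to $[0,1]$. Otherwise stop.

Suppose all calls and estimates succeed. Each update lowers $\mathbb E(y-p)^2$ by at least $\xi^2$, so we may cap the number of rounds at $\xi^{-2}+1$. At termination, $\mathbb E[(p-y)p]\le3\xi$, and every product from $\mathcal F$ has correlation at most $4\xi$ with $y-p$. Assumption 3 and $\mathcal F=-\mathcal F$ then give (2). It suffices to give each call and each pair of estimates failure probability $\delta\xi^2/4$.

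(ii) Let $k=\omega(\tau)$, and run the learner on the uniform distribution over $\{(z_i,z_i,\varepsilon_i)\}_{i\le k}$. Its expected correlation is at least that of the best product minus $3\xi$. Its output is independent of the signs it did not see, so, averaged over the signs, its correlation is at most $m_{\mathcal F}/k\le\xi$. The best product therefore has expected correlation at most $4\xi$. Since $\pm Pg=\pm Pg\cdot1$ is $B^2$ times a convex combination of products, (4) follows.

(iii) The vectors $(Pg(z_i))_{i\le k}$ lie in a subspace of dimension at most $d$ and have norm at most $\sqrt k$. The projection of $\varepsilon$ onto this subspace has expected norm at most $\sqrt d$. So the left side of (4) is at most $\sqrt{dk}$. ∎

**Lemma 15 (Planning).** Step 3 of Algorithm 1 can be solved with $\mathrm{poly}(S,T)$ applications of $\mathcal T$ and checks of nonnegativity.

*Proof.* Let $\xi=1/(2T(S+3))$. For $\rho\in[0,1]$, the map
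$$F(u)=\min\{S+1,\ (1-\xi)(\mathcal Tu-\rho)+\xi(S+1)\}$$
is monotone and is a $(1-\xi)$-contraction. Iterate it $\lceil\xi^{-1}\ln\xi^{-1}\rceil$ times from the constant $S+1$. The result $u$ satisfies $\|F(u)-u\|_\infty\le\xi$.

If $(\rho,u')$ is feasible, then $u'\le F(u')$, and so $u\ge u'\ge0$. Conversely, if $u\ge0$, then
$$u\le F(u)+\xi\le\mathcal Tu-\rho+1/(2T).$$
Try all $\rho$ on a grid of spacing $1/(2T)$. For the largest one with $u\ge0$, return $(\rho-1/(2T),u)$. If that value of $\rho$ is $0$, return the feasible pair $(0,0)$ instead. ∎
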